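# Network Pairwise Comparison up to Degree Parameters: Finite-Sample Tests and Sharp Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two independent networks on the same nodes, we test whether they have the same structure once every node is allowed its own change in activity. The null says that the edge log-odds differ by $a_i+a_j$; apart from independent edges, it assumes nothing else. We propose the Interlacing Cycle Swap (ICS) test, whose level is guaranteed for every $n$.

We study power when nodes have i.i.d. latent types and all edge probabilities are within constant factors of $\lambda/n$, with $1\le\lambda\le n/\log^3n$. Let $\rho$ be the spectral radius of the product of the two mean operators. For $\rho<1$, no valid test is consistent. For $\rho>1$, ICS is consistent against every fixed alternative whose structure is determined by local neighborhoods, which covers almost every Degree-Corrected Mixed-Membership (DCMM) pair in this model. For two symmetric communities we determine the phase diagram except on its boundary: consistency requires $\rho>1$, a joint Kesten–Stigum condition, and a difference above the parametric rate, and these suffice. For bounded-rank matrices with comparable entries, we also show that the minimax phase transition of Jin, Ke, Luo and Ma survives the removal of degree effects.

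## 1 Introduction

Two networks are observed on the same $n$ nodes, and we want to know whether their structures differ. Some nodes may simply be more active in one network than in the other, and this should not count as a difference.

Let $A$ and $\widetilde A$ be independent symmetric adjacency matrices. Their entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij},\widetilde\Omega_{ij}\in(0,1)$. In the DCMM model, $\Omega=\Theta\Pi P\Pi'\Theta$. The memberships $\Pi$ and the $K\times K$ matrix $P$ carry the structure, and the diagonal matrix $\Theta$ carries the degree parameters.

Jin, Ke, Luo and Ma (2024) test $\Omega=\widetilde\Omega$ in this model. Their Interlacing Balance Measure (IBM) adds up the signed 4-cycles of $A-\widetilde A$. It has a normal limiting null, and it is consistent when $\|\Omega-\widetilde\Omega\|^2/(\|\Omega\|+\|\widetilde\Omega\|)\to\infty$, which is the optimal rate.

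Equality fails as soon as $\Theta\neq\widetilde\Theta$, and both of their applications meet this issue. The monthly Enron networks differ sevenfold in edge count, and the gene networks are thresholded to have equal average degree. The hypothesis of equal structure is

$$H_0':\quad \widetilde\Omega=D\Omega D\ \text{ for some positive diagonal matrix } D .$$

We mainly use its odds form, which agrees with it to first order in sparse networks (see Remark 1):

$$H_0:\quad \beta_{ij}:=\operatorname{logit}\Omega_{ij}-\operatorname{logit}\widetilde\Omega_{ij}=a_i+a_j\ \text{ for all } i\ne j,\text{ for some } a\in\mathbb R^n .$$

Both $\Omega$ and $a$ are arbitrary. When degrees are bounded, the $a_i$ cannot be estimated consistently.

**Definition 1.1.** A test has *level $\alpha$* if it rejects with probability at most $\alpha$ for every pair satisfying $H_0$. A sequence of alternatives is *testable* if, for each $\alpha\in(0,1)$, there are level-$\alpha$ tests whose power tends to $1$.

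### 1.1 Literature review and our contributions

Ghoshdastidar et al. (2020) and Jin et al. (2024) give minimax theory for equality. The closest work on our hypothesis is Tang et al. (2017), who test equality of latent positions up to a diagonal transformation. Their theory is asymptotic and needs low rank, separated eigenvalues and growing degrees. Bhadra et al. (2019) use the bootstrap to test similarity, and Brahma et al. (2026) test equality of subspaces.

Conditioning on degrees to remove node effects is classical. So is moving along alternating cycles, usually inside a Markov chain (Besag and Clifford, 1989; Rao et al., 1996; McDonald et al., 2007; Ogawa et al., 2013). Graham (2017) uses alternating 4-cycles for estimation. Our search develops the alternating-walk idea from this literature. To our knowledge, the thresholds below are new, as is the proof that one linear-time search retains the parametric order of information all the way down to the threshold.

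The Kesten–Stigum threshold for networks with labelled edges is known (Heimlicher et al., 2012; Stephan and Massoulié, 2022). To reach it we use the estimator of Hopkins and Steurer (2017). The additional difficulty here is that the same edges must serve both estimation and a finite-sample test.

Our contributions are as follows.

1. *Validity.* ICS has level $\alpha$ for every $n$, $\Omega$ and $a$.
2. *A new sharp threshold.* In the latent-type model (2.1), comparison up to degrees is impossible below $\rho=1$. For almost every DCMM alternative in that model, it is possible above.
3. *Optimal rates.* Above the threshold, ICS attains the parametric rate for block models whose types are separated by local neighborhoods. For two symmetric communities it does so above the Kesten–Stigum threshold, below which no test is consistent.
4. *Minimax phase transition.* For bounded rank and comparable entries, the rate of Jin et al. holds with $\|\Omega-\widetilde\Omega\|$ replaced by $\inf_D\|\widetilde\Omega-D\Omega D\|$.

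### 1.2 The ICS test for signed graphs

For a pair $e$, put $s_e=A_e-\widetilde A_e$. Call $e$ *red* if $s_e=1$ and *blue* if $s_e=-1$. An *interlacing cycle* is a cycle whose edges are alternately red and blue. For a function $F$ on pairs, write $F(C)=\sum_{e\in C}s_eF_e$. If $F_{uv}=a_u+a_v$, then $F(C)=0$ for every interlacing cycle $C$.

**Step 1 (cells).** Fix $V\subset\{1,\dots,n\}$ and an integer $q\ge1$. Take $q$ disjoint groups in $V$, each of size $N=\lfloor|V|/q\rfloor$. If $q=1$, there is one *cell*, consisting of all pairs in $V$. If $q\geq 2$, the pairs between any two groups form a cell.

**Step 2 (search).** Treat the cells independently. In each cell, order the nodes uniformly at random. Give each node a list of its red edges and a list of its blue edges, both in uniformly random order. Repeat the following *round* until all nodes are removed.

Search depth-first from the first node not yet removed. Nodes at even depth scan their red list, and nodes at odd depth scan their blue list. Skip edges to removed nodes, follow edges to new nodes, and backtrack when a list is exhausted. Stop as soon as one of the following happens:

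- the list of the starting node is exhausted;
- the round is about to visit more than $\sqrt N$ nodes;
- a scanned edge hits a node already visited in this round.

In the last case, if the edge closes an even cycle with the current path, record that cycle; it is interlacing. In every case, remove the visited nodes.

**Step 3 (bundles).** Each round number in each cell gets an independent uniform label in $\{1,\dots,k\}$. The recorded cycles with label $j$ form the bundle $\mathcal B_j$.

**Step 4 (decision).** Given scores $F_e\in\mathbb R^p$, let $S_j=\sum_{C\in\mathcal B_j}F(C)$. Reject if some $w\in\mathbb R^p$ satisfies $w'S_j>0$ for at least $3k/4$ indices $j$. This is a sign test of the type introduced by Hodges (1955).

Steps 1–3 take time linear in $nq$ plus the number of edges.

To *swap* a recorded cycle, exchange $A_e$ and $\widetilde A_e$ on its edges. At each of its nodes, also exchange the list positions of the two cycle edges.

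**Lemma 1.1.** *Swapping a recorded cycle $C$ leaves unchanged the edge sets of all recorded cycles and the rounds in which they are found. It multiplies the joint probability of the data and the auxiliary randomness by $e^{-\beta(C)}$.*

Call the scores *blind* if swapping any collection of bundles leaves them unchanged. For example, scores that use no pair inside $V$ are blind.

### 1.3 Content

Section 2 states the results, and Section 3 discusses their limits. All proofs are in the appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2 Main results

### 2.1 The null behavior of ICS

**Theorem 2.1 (Finite-sample level).** *With blind scores, ICS rejects with probability at most $2k^{p-1}e^{-k/8}$, for every $n$ and every pair satisfying $H_0$.*

From now on, $k$ is a constant for which this bound is at most $\alpha$.

**Remark 1.** Under $H_0'$, replacing $\widetilde\Omega_{ij}$ by $\widetilde\Omega_{ij}/(1-\Omega_{ij}+\widetilde\Omega_{ij})$ gives a pair satisfying $H_0$. The $\chi^2$-divergence between the two laws tends to zero if $\sum_{i<j}(\Omega_{ij}+\widetilde\Omega_{ij})^3\to0$. So ICS has asymptotic level $\alpha$ for such pairs.

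For a finite-sample guarantee under $H_0'$, inspect each pair in only one network, chosen by a fair coin. Color the pair red or blue if it is an edge there, and keep only the colors. The two colors then have probabilities $\Omega_e/2$ and $\widetilde\Omega_e/2$, and the proof of Theorem 2.1 applies with $\beta_e=\log(\Omega_e/\widetilde\Omega_e)$.

**Remark 2.** A directed network is a bipartite graph between senders and receivers. Theorem 2.1 therefore also covers the directed null $\beta_{ij}=a_i+b_j$.

### 2.2 The interlacing threshold

Let $x_1,\dots,x_n$ be unobserved i.i.d. types with a fixed law $\mu$ on a standard Borel space. Assume

$$\Omega_{ij}=\frac\lambda n\kappa(x_i,x_j),\qquad \widetilde\Omega_{ij}=\frac\lambda n\tilde\kappa(x_i,x_j),\qquad M^{-1}\le\kappa,\tilde\kappa\le M,\qquad 1\le\lambda\le\frac n{\log^3n}.\tag{2.1}$$

Here $M$ is fixed, while $\lambda$ and the symmetric kernels may depend on $n$. Power is averaged over the types.

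Let $T$ and $\widetilde T$ be the integral operators on $L^2(\mu)$ with kernels $\kappa$ and $\tilde\kappa$. Define

$$\rho_n=\lambda^2\times(\text{spectral radius of }T\widetilde T).$$

This is the population version of the spectral radius of $\Omega\widetilde\Omega$.

**Theorem 2.2 (Interlacing barrier).** *Assume (2.1) and $\limsup\rho_n<1$. There is $c>0$ such that, for large $n$, every level-$\alpha$ test has power at most $1-c(1-\alpha)$. The same holds for every test whose rejection probability equals $\alpha$ on some nonempty open subset of the null parameter space.*

By the second statement, the barrier remains even if we only ask for exact size near a pair of sparse Erdős–Rényi graphs.

For the converse, regard $\beta$ as a function of two types, and define the *tetrad*

$$t(x,y,z,w)=\beta(x,y)-\beta(y,z)+\beta(z,w)-\beta(w,x).$$

It vanishes almost surely exactly when $\beta$ is *additive*, that is, of the form $a(x)+a(y)$.

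When $\liminf\rho_n>1$, we run ICS as follows. Fix $\eta\in(0,1/4)$ with $(1-\eta)^2\liminf\rho_n>1$. Let $V$ be the first $\lceil(1-\eta)n\rceil$ nodes and $R$ the rest. Take $q=\max\{1,\lfloor\lambda/(2M)\rfloor\}$.

The central estimate says that each bundle carries a log-likelihood ratio of the parametric order.

**Proposition 2.1.** *Assume (2.1) and $\liminf\rho_n>1$. Suppose that $\mu^{\otimes4}(|t|\ge\varepsilon_n)$ is bounded away from zero and that $n\lambda\varepsilon_n^2\to\infty$. Put $B_j=\sum_{C\in\mathcal B_j}\beta(C)$. There is $c>0$, not depending on $k$, such that*

$$\mathbb P\Big(\min_{j\le k}B_j\ge c\,n\lambda\varepsilon_n^2/k\Big)\to1 .$$

It remains to replace $\beta$ by observable scores. Let $H$ be a rooted tree with $|H|$ edges, each assigned to one of the two networks. Give the root type $x$ and the other vertices i.i.d. types. The *tree density* $h_H(x)$ is the expected product of the assigned kernels over the edges of $H$. For a single edge, $\lambda h_H$ is essentially an expected degree.

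Call $(\kappa,\tilde\kappa)$ *visible* if both kernels are measurable functions of the tree densities of their two arguments.

For $u\in V$, count the injective copies of $H$ with root $u$, all other vertices in $R$, and each edge present in its assigned network. Let $f_H(u)$ be this count divided by $(|R|\lambda/n)^{|H|}$. Let $f(u)$ collect these values over all $H$ with $|H|\le L$. The *tree scores of order $L$* are

$$F_{uv}=\tfrac12\big(f(u)f(v)'+f(v)f(u)'\big).$$

They are blind and, for fixed $L$, computable in polynomial time.

**Theorem 2.3 (Power above the threshold).** *Assume (2.1) and $\liminf\rho_n>1$.*

*(a) Suppose $(\kappa,\tilde\kappa)$ is fixed and visible, and $\log(\kappa/\tilde\kappa)$ is not additive. For every sufficiently large fixed $L$, the power of ICS with tree scores tends to $1$.*

*(b) Suppose there are finitely many types, each of positive mass. Suppose the kernels converge to limits whose tree densities separate the types. Put $\varepsilon_n=\max|t|$. If $n\lambda\varepsilon_n^2\to\infty$, the conclusion of (a) holds. If $n\lambda\varepsilon_n^2$ is bounded, the alternative is not testable.*

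Visibility is generic for DCMM. There the type is $x=(\theta,\pi,\tilde\theta,\tilde\pi)$, the first kernel is $\kappa(x_i,x_j)=\theta_i\theta_j\pi_i'P\pi_j$, and $\tilde\kappa$ is defined likewise.

**Lemma 2.1.** *Fix any law $\mu$ under which $\theta$ and $\tilde\theta$ lie between positive constants and the matrices $\mathbb E[\pi\pi']$ and $\mathbb E[\tilde\pi\tilde\pi']$ are non-singular. The DCMM pair is visible for Lebesgue-almost every pair of symmetric matrices $(P,\widetilde P)$ with positive entries.*

Thus, for almost every DCMM alternative in (2.1), the phase transition is exactly at $\rho_n=1$.

### 2.3 The phase diagram for two symmetric communities

The basic model that is not visible has i.i.d. uniform labels $\sigma_i\in\{\pm1\}$ and

$$\Omega_{ij}=\frac dn(1+b\,\sigma_i\sigma_j),\qquad \widetilde\Omega_{ij}=\frac{\tilde d}n(1+\tilde b\,\sigma_i\sigma_j).\tag{2.2}$$

All four parameters may depend on $n$, subject to (2.1). Here $\rho_n=d\tilde d$. Put

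$$\tau_n=db^2+\tilde d\tilde b^2,\qquad \varepsilon_n=\max|t|=4\,|\operatorname{artanh}b-\operatorname{artanh}\tilde b|+O(\lambda/n).$$

**Theorem 2.4 (Phase diagram).** *Assume (2.1) and (2.2).*

*Possibility. Suppose that*

$$\liminf d\tilde d>1,\qquad\liminf\tau_n>1,\qquad n\lambda\varepsilon_n^2\to\infty .$$

*Then there are blind scores, computable in polynomial time from the data and $(d,\tilde d,b,\tilde b)$, for which the power of ICS tends to $1$.*

*Impossibility. If $\limsup d\tilde d<1$, or $\limsup\tau_n<1$, or $n\lambda\varepsilon_n^2$ is bounded, then the alternative is not testable.*

**Remark 3.** When $d=\tilde d$, the last two lower bounds already hold for the null $\Omega=\widetilde\Omega$. So for $d>1$, the $n$ unknown degree parameters do not move the phase boundary at all. For $d<1$, they make consistent testing impossible.

### 2.4 The minimax phase transition

The last result needs neither random types nor visibility. Let $\mathcal M_n$ consist of the symmetric matrices of rank at most $K$ with all entries in $[\lambda/(Mn),M\lambda/n]$. Here $K$ and $M$ are fixed, and $1\le\lambda=o(n)$. Define

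$$\delta_*=\inf_D\|\widetilde\Omega-D\Omega D\|,$$

where $D$ ranges over positive diagonal matrices.

**Theorem 2.5 (Minimax rate).** *There is a polynomial-time test, depending on $(K,M,\lambda,\alpha)$, that rejects with probability at most $\alpha$ for every pair satisfying $H_0'$. Its power tends to $1$ along every sequence $\Omega,\widetilde\Omega\in\mathcal M_n$ with $\delta_*^2/\lambda\to\infty$.*

*Conversely, let $K\ge2$ and $M\ge4$. No test has both errors tending to zero uniformly for $H_0'$ against the pairs in $\mathcal M_n$ with $\delta_*^2/\lambda\ge1/8$.*

## 3 Discussion

When degree parameters are unrestricted, all evidence of a structural change comes from closed walks that alternate between the two networks. Such walks become plentiful at $\rho_n=1$, and from that point a single search collects enough of them.

The results have several limits.

- The level guarantee allows arbitrary degree heterogeneity, but the power theorems allow heterogeneity only up to a constant factor. For equality testing, Jin et al. allow more.
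- We do not treat the boundary cases $\rho_n\to1$ and $\tau_n\to1$, or power for directed networks.
- Among models that are not visible, we obtain sharp thresholds only for (2.2).
- Theorem 2.2 does not rule out tests that are only asymptotically valid over a smaller null, such as a low-rank one.

We have not optimized constants or carried out a numerical study.

## A Proof of Lemma 1.1 and Theorem 2.1

**Lemma 1.1.** Write $C=v_0v_1\cdots v_{\ell-1}$ in the order of the search, so that the last scanned edge hits $v_0$. Other cells and earlier rounds read no edge of $C$ and no altered list. They are therefore unchanged.

Run the round of $C$ again after the swap. Nothing changes until $v_0$ reaches the list position that held $v_0v_1$. That position now holds $v_0v_{\ell-1}$, so the search moves to $v_{\ell-1}$. Since $\ell$ is even, this node scans the same color as before.

Consider the entries that precede the cycle edge in its list. In the original run, each led to a removed node or to a subtree that was searched completely without a hit. These subtrees, taken over all nodes of $C$, are mutually disjoint. They are also disjoint from $C$ and from the nodes visited before the search left $v_0$ along $C$. Their lists are unaltered, so they are searched exactly as before.

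The next entry leads to $v_{\ell-2}$. Continuing in this way, the search traverses $C$ backwards and stops on the edge $v_1v_0$. It visits the same set of nodes, so the size limit is not triggered and later rounds are unchanged.

The swap preserves every red and blue degree, and hence the number of possible lists. Recoloring $e$ multiplies the probability of the data by $e^{-s_e\beta_e}$. This proves the second claim. ∎

**Theorem 2.1.** By Lemma 1.1, swapping a set $J$ of bundles is an involution. Under $H_0$ it preserves probabilities, because every $\beta(C)$ is zero. With blind scores, it changes the sign of $S_j$ exactly for $j\in J$. We may therefore multiply the $S_j$ by independent uniform signs without changing their joint law.

Condition on the vectors before this multiplication. In Step 4 we may perturb $w$ so that $w'S_j\ne0$ whenever $S_j\ne0$. Such vectors $w$ give at most $2\sum_{i<p}\binom{k-1}i\le2k^{p-1}$ sign patterns (Cover, 1965). For each pattern, Hoeffding's inequality bounds the probability of at least $3k/4$ positive terms by $e^{-k/8}$. ∎

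## B Proof of Theorem 2.2

We use the following form of the Perron–Jentzsch theorem. Suppose two kernels lie between positive constants, and the product of their operators $T_1T_2$ has spectral radius $\varrho^2$. Then there are functions $\phi_1,\phi_2$, also between positive constants, with

$$T_1\phi_2=\varrho\,\phi_1,\qquad T_2\phi_1=\varrho\,\phi_2.\tag{B.1}$$

The constants depend only on the bounds for the kernels.

**Data that cannot be rejected.** Suppose the observed data contain no closed alternating walk. Then alternating walks have bounded length. Let $h_+(v)$ and $h_-(v)$ be the largest lengths of alternating walks that leave $v$ by a red and a blue edge, respectively, with value $0$ if there is none. Put $a_v=h_+(v)-h_-(v)$.

For a red edge $uv$, we have $h_+(u)\ge1+h_-(v)$ and $h_+(v)\ge1+h_-(u)$. Hence $a_u+a_v\ge2$. Similarly, $a_u+a_v\le-2$ on blue edges.

For $z>0$, consider the null pair

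$$\operatorname{logit}\Omega_{uv}=c_{uv}+z(a_u+a_v),\qquad \operatorname{logit}\widetilde\Omega_{uv}=c_{uv}-z(a_u+a_v),$$

where $c_{uv}=z^2(A_{uv}+\widetilde A_{uv}-1)$ is evaluated at the observed data. As $z\to\infty$, its law converges to the point mass at these data. So every level-$\alpha$ test rejects these data with probability at most $\alpha$.

**Such data have probability bounded away from zero.** We use the bicycle count of Chvátal and Reed (1992). The edges of a closed alternating walk form a subgraph in which every node meets both colors. Take a longest alternating path in this subgraph. Each end has an edge of the continuing color that leads back into the path. If these two edges coincide, we get an interlacing cycle. Otherwise we get an alternating path with two extra edges, one from each end.

Since $\rho_n\ge\lambda^2/M^2$, the sequence $\lambda$ is bounded. By (B.1), the expected number of paths with $\ell$ edges lying alternately in $A$ and $\widetilde A$ is at most $Cn\rho_n^{\ell/2}$. So the expected number of paths with two extra edges is at most

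$$\sum_\ell Cn\rho_n^{\ell/2}(C\ell/n)^2=O(1/n).$$

Likewise, the expected number of cycles lying alternately in $A$ and $\widetilde A$ is at most $\sum_\ell C\rho_n^{\ell/2}\le C$.

Given the types, the presence of each such cycle is an increasing event, with some probability $p_i\le1/2$. By the inequalities of Harris and Jensen, none is present with probability at least $\mathbb E\exp(-2\sum_ip_i)\ge e^{-2C}$. This proves the first statement.

The rejection probability is real-analytic in the null parameters $((\operatorname{logit}\Omega_{uv})_{u<v},a)$. If it equals $\alpha$ on an open set, it equals $\alpha$ on the whole null, and the first statement applies. ∎

## C Proof of Proposition 2.1

Fix a cell and write $\varepsilon=\varepsilon_n$. Given the types, its pairs are independently red with probability $r/N$ and blue with probability $\tilde r/N$, where

$$r=N\Omega(1-\widetilde\Omega),\qquad \tilde r=N\widetilde\Omega(1-\Omega),\qquad \log(r/\tilde r)=\beta .$$

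By the choice of $q$ and $\eta$, the kernels $r$ and $\tilde r$ lie between positive constants. They satisfy (B.1) with $\varrho\ge1+2c_0$ for some $c_0>0$. Also $N\ge c\log^3n$.

### C.1 The recorded cycles cover a positive fraction of the nodes

We first show that the search path grows linearly, in the spirit of Krivelevich and Sudakov (2013), and then that it closes.

Give a node of type $x$ weight $\phi_1(x)$ if it scans red, and $\phi_2(x)$ if it scans blue. By Hoeffding's inequality, there is $\gamma>0$ such that, with probability at least $1-Ce^{-cN}$, the types have the following property. For every node and either scanned color, the expected total weight of its neighbors in that color is at least $1+c_0$ times its own weight, even after any $2\gamma N$ nodes are excluded. Fix such types.

Consider one of the first $\gamma\sqrt N$ rounds, and condition on the earlier rounds. At most $\gamma N$ nodes have been removed. No pair between two remaining nodes has been read.

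Define an auxiliary exploration of the remaining nodes, from the same starting node. On visiting $v$, it reveals which pairs from $v$ to undiscovered nodes have the color scanned by $v$. The endpoints become the children of $v$; they are now discovered, and are *pending* until visited. Visits proceed depth-first in list order, for $m=\lfloor\sqrt N\rfloor$ visits.

Let $\xi_i$ be the number of children at visit $i$, and let $Y_i$ be the total weight of the pending nodes afterwards. The $\xi_i$ are dominated by i.i.d. $\mathrm{Bin}(N,C/N)$ variables. Hence $\sum_{i\le m}\xi_i^2\le Cm$ with probability tending to $1$.

While the exploration is alive and has discovered at most $\gamma N$ nodes, the increments of $Y_i$ have conditional mean at least some $2c_1>0$. They are bounded below and have bounded conditional second moments. So $\exp(-z(Y_i-c_1i))$ is a supermartingale for a small constant $z>0$.

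With probability bounded away from zero, $Y_1$ exceeds any prescribed constant. The maximal inequality then shows that, with probability at least $c$,

$$Y_i\ge c_1i\ \text{ for all } i\le m,\qquad \sum_{i\le m}\xi_i^2\le Cm.\tag{C.1}$$

Every pending node is a child of a node on the current path. On (C.1), the Cauchy–Schwarz inequality therefore shows that this path has length at least $cm$ at each visit $i\in[m/2,m]$.

Condition on an exploration satisfying (C.1). It has discovered $O(\sqrt N)$ nodes. The $O(N)$ non-tree pairs among them are independent, and each is colored with probability at most $C/N$.

Let $v$ be the node of visit $i\in[m/2,m]$. It has at least $cm$ ancestors $w$ at an odd distance of at least $cm$. For such $w$, we know only that $vw$ does not have the color scanned by $w$. So with probability at least $c/(N(1+\xi_i))$, all of the following hold:

- $vw$ has the color scanned by $v$;
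- it is the only colored non-tree pair among the discovered nodes;
- it precedes all the children of $v$ in the list of $v$.

On this event the actual round follows the auxiliary exploration up to $v$, and then records a cycle of length at least $cm$.

These events are disjoint for different $(v,w)$. By convexity and (C.1), $\sum_{m/2\le i\le m}(1+\xi_i)^{-1}\ge cm$. Their total probability is therefore at least $cm^2/N\ge c$.

Thus each of the first $\gamma\sqrt N$ rounds records a cycle of length at least $c\sqrt N$ with conditional probability at least $c$. With probability at least $1-Ce^{-c\sqrt N}$, these node-disjoint long cycles cover at least $cN$ nodes.

### C.2 Independent blocks

Cut the long cycles into at least $cN$ disjoint *blocks* of seven consecutive nodes. With probability at least $1-e^{-cN}$, the cell has at most $CN$ colored edges. Discard the blocks that contain a node of degree above a large constant. Then choose blocks greedily so that no colored edge joins two chosen blocks. At least $cN$ blocks remain. We make all choices using the random order of the nodes, and none using the types.

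A *rearrangement* of a block permutes its types among positions of equal parity. Let $y_1,\dots,y_7$ be its types in order. Call the block *informative* if some rearrangement has $|t(y_1,y_2,y_3,y_6)|\ge\varepsilon$.

Given the colored graph of the cell and its auxiliary randomness, the density of the types with respect to the product of $\mu$ is proportional to

$$\prod_{\text{pairs}}\Big(1-\frac{r+\tilde r}N\Big)\ \prod_{\text{red}}\frac r{N-r-\tilde r}\ \prod_{\text{blue}}\frac{\tilde r}{N-r-\tilde r}.\tag{C.2}$$

Block nodes have bounded degree. So, given also all other types, the types of a block have density at least $c$ with respect to $\mu^{\otimes7}$. The block is therefore informative with conditional probability at least $c$. It follows that there are at least $cN$ informative blocks, except with probability $Ce^{-c\sqrt N}$. No constant so far depends on $k$.

Fix $j$. A cycle holds at most $\sqrt N$ blocks, and the labels are independent. By Hoeffding's inequality, the event

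$$\mathcal E=\{\text{bundle } j \text{ has at least } cN/k \text{ informative blocks in this cell}\}$$

fails with probability at most $Ce^{-c\sqrt N/k^2}$.

Let $X$ be the sum of $s_e\beta_e$ over the eight cycle edges that meet a block. Exchanging $y_2$ and $y_6$ changes $X$ by

$$\pm\big[t(y_1,y_2,y_3,y_6)+t(y_5,y_6,y_7,y_2)\big].$$

Exchanging $y_5$ and $y_7$ beforehand reverses the sign of the second tetrad only. Hence an informative block has two rearrangements whose values of $X$ differ by at least $\varepsilon$.

Let $\mathcal G$ be generated by the colored graph of the cell, its auxiliary randomness, the types outside the blocks, and the types of each block up to rearrangement. Then $\mathcal E\in\mathcal G$.

Positions of equal parity lie in the same group, so rearrangements preserve the first product in (C.2). The other two products factor over blocks. Given $\mathcal G$, the blocks are therefore rearranged independently, and each rearrangement has probability at least $c$.

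Since $X$ is bounded, an informative block has $\operatorname{Var}(e^{-X/2}\mid\mathcal G)\ge c\varepsilon^2\,\mathbb E[e^{-X}\mid\mathcal G]$. Consequently,

$$\mathbb E[e^{-X/2}\mid\mathcal G]\le e^{-c\varepsilon^2}\,\mathbb E[e^{-X}\mid\mathcal G]^{1/2}.$$

For the other blocks, the same holds without the first factor.

### C.3 Conclusion

Let $B$ be the contribution of the cell to $B_j$. Multiplying over blocks gives

$$\mathbb E[e^{-B/2}\mathbf 1_{\mathcal E}\mid\mathcal G]\le e^{-c\varepsilon^2N/k}\,\mathbb E[e^{-B}\mid\mathcal G]^{1/2}.\tag{C.3}$$

By Lemma 1.1, swapping bundle $j$ in this cell is a bijection that multiplies probabilities by $e^{-B}$. Hence $\mathbb E[e^{-B}\mid\text{types}]=1$.

The unordered types of each group are $\mathcal G$-measurable. Take conditional expectations in (C.3) given these unordered types, and apply Jensen's inequality. The right side becomes at most $e^{-c\varepsilon^2N/k}$. The construction treats the nodes of a group symmetrically, so $\mathbb E[e^{-B/2}\mathbf 1_{\mathcal E}\mid\text{types}]$ depends only on the unordered types. Therefore

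$$\mathbb E[e^{-B/2}\mathbf 1_{\mathcal E}\mid\text{types}]\le e^{-c\varepsilon^2N/k}\quad\text{almost surely}.$$

Given the types, the cells are independent, and $N$ times their number is of order $n\lambda$. Multiplying over cells, we obtain

$$\mathbb E\big[e^{-B_j/2};\ \mathcal E\text{ holds in every cell}\big]\le e^{-a},\qquad a=cn\lambda\varepsilon^2/k .$$

Markov's inequality and a union bound now give

$$\mathbb P(B_j\le a)\le e^{-a/2}+Cn^2e^{-c\sqrt N/k^2}\to0 .$$

A union bound over $j\le k$ finishes the proof. ∎

## D Proof of Lemma 2.1 and Theorem 2.3

Gluing trees at their roots multiplies their densities. So the linear span $\mathcal A$ of the tree densities is an algebra. It contains the constants and is closed under $T$ and $\widetilde T$.

**Lemma 2.1.** Put $G=\mathbb E[\theta^2\pi\pi']$ and $v=\mathbb E[\theta\pi]$. Then $T^{i+1}1=\theta\pi'(PG)^iPv$. If the vectors $(PG)^iPv$, $0\le i<K$, are linearly independent, every coordinate of $\theta\pi$ lies in $\mathcal A$. In that case $\kappa$ has the required measurability.

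The determinant of these vectors is a polynomial in $P$. To see that it is not identically zero, take $P=G^{-1/2}SG^{-1/2}$, where $S$ is symmetric, has distinct nonzero eigenvalues, and has no eigenvector orthogonal to $G^{-1/2}v$. So the determinant is nonzero almost everywhere. The same argument applies to $\widetilde P$. ∎

**The noise in the tree scores.** Condition on all types, the auxiliary randomness, and all pairs other than those between $V$ and $R$. The vectors $f(u)$, $u\in V$, are then independent. Their means have the form $g(x_u)$, where the function $g$ depends only on the types and edges inside $R$. Let $\nu(x_u)$ be the trace of the covariance of $f(u)$, and let $h$ be the vector of tree densities.

Two copies of a tree with $i\ge1$ common nodes in $R$ share at most $i$ edges. At most $i-1$ of these lie inside $R$. In a normalized second moment, each common node contributes a factor $O(1/n)$, and each common edge a factor $O(n/\lambda)$. Overlapping copies therefore contribute $O(1/n)$ to the second moment of $g$, and $O(1/\lambda)$ to that of $f$. Bounding all root-edge probabilities by $M\lambda/n$ makes the upper bounds uniform in the root type. Thus

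$$\sup_x\mathbb E|g(x)-h(x)|^2=O(1/n),\qquad \sup_x|g(x)|=O_P(1),\qquad \sup_x\nu(x)=O_P(1/\lambda).\tag{D.1}$$

Each node meets at most $2q=O(\lambda)$ recorded edges. Let $W$ be a symmetric matrix that is fixed under our conditioning. Write $f=g+(f-g)$ and compute the variances of the linear and quadratic terms. This gives

$$\langle W,S_j\rangle=\sum_{C\in\mathcal B_j}\sum_{uv\in C}s_{uv}\,g(x_u)'Wg(x_v)+O_P\big(\|W\|\sqrt{n\lambda}\big).\tag{D.2}$$

**Part (a).** Here $\beta$ converges uniformly to $\beta_\infty=\log(\kappa/\tilde\kappa)$, which is not additive. So Proposition 2.1 applies with a constant $\varepsilon$. With probability tending to $1$, every $B_j$ is at least $c_2n\lambda/k$, where $c_2$ depends on neither $k$ nor $L$.

By visibility and the monotone class theorem, $\beta_\infty$ lies in the $L^1(\mu^{\otimes2})$-closure of $\mathcal A\otimes\mathcal A$. For large $L$ we can therefore choose a symmetric $W$ for which $h(x)'Wh(y)$ is as close to $\beta_\infty$ in $L^1$ as we wish. By (D.1) and the law of large numbers, we can arrange that, with probability tending to $1$,

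$$\sum_{uv\subset V\text{ colored}}\big|\beta_{uv}-g(x_u)'Wg(x_v)\big|\le c_2n\lambda/8 .$$

The bundles are edge-disjoint. Hence at most $k/4$ of them receive more than $c_2n\lambda/(2k)$ of this error. For all the others, (D.2) gives $\langle W,S_j\rangle>0$ with probability tending to $1$, and ICS rejects.

**Part (b).** On a finite set, an algebra that contains the constants and separates points contains every function. So for large $L$, the limits of the vectors $g(x)$ are linearly independent as $x$ ranges over the types.

Fix a type $o$ and put $\beta^\circ(x,y)=t(x,y,o,o)$. Then $\beta-\beta^\circ$ is additive and $|\beta^\circ|\le\varepsilon_n$. With probability tending to $1$, we can write $\beta^\circ(x,y)=g(x)'Wg(y)$ with $\|W\|\le C\varepsilon_n$. By (D.2),

$$\langle W,S_j\rangle=B_j+O_P(\varepsilon_n\sqrt{n\lambda}).$$

By Proposition 2.1, this is positive for all $j$ with probability tending to $1$.

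For the lower bound, condition on the types and add $\beta^\circ$ to $\operatorname{logit}\widetilde\Omega$. This turns the alternative law $\mathbb P_1$ into a null law $\mathbb P_0$, with

$$\mathbb E_1\Big(\frac{d\mathbb P_0}{d\mathbb P_1}\Big)^2\le(1+C\varepsilon_n^2\lambda/n)^{n^2}\le C .$$

By the Cauchy–Schwarz inequality, every level-$\alpha$ test accepts under $\mathbb P_1$ with probability at least $(1-\alpha)^2/C$. ∎

## E Proof of Theorem 2.4

Write $\tau=\tau_n$ and $\varepsilon=\varepsilon_n$.

### E.1 Impossibility

The first case is Theorem 2.2. The third follows from the last argument of Appendix D, which did not use tree densities.

For the second case, let $\mathbb P_0$ be the null law with $b=\tilde b=0$. Put $\tau_1=db^2/(1-d/n)$ and $\tau_2=\tilde d\tilde b^2/(1-\tilde d/n)$. With i.i.d. uniform signs $\omega_i$,

$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E\prod_{i<j}\prod_{l=1}^2\Big(1+\frac{\tau_l\omega_i\omega_j}n\Big)\le\mathbb E\exp\Big(\frac{\tau_1+\tau_2}{2n}\Big(\sum_i\omega_i\Big)^2\Big)\le\frac1{\sqrt{1-\tau_1-\tau_2}}.\tag{E.1}$$

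So the power of a level-$\alpha$ test is at most $C\sqrt\alpha$.

### E.2 A short list of label estimates

Decrease $\eta$ so that $(1-\eta)\liminf\tau>1$. Put

$$Y_{uv}=b(A_{uv}-d/n)+\tilde b(\widetilde A_{uv}-\tilde d/n),\qquad Y_{uu}=0 .$$

Given $\sigma$, these entries are independent with mean $\tau\sigma_u\sigma_v/n$. Their variance is at most $\tau(1+b_0\sigma_u\sigma_v)/n$, where $b_0=(db^3+\tilde d\tilde b^3)/\tau\in[-1,1]$.

Following Hopkins and Steurer (2017), take $\ell=\lceil C\log n\rceil$ with $C$ large. Let $Q_{uv}$ be the average of $\prod_e(nY_e/\tau)$ over the self-avoiding paths of length $\ell$ from $u$ to $v$ in $V$. Then $\mathbb E[\sigma_u\sigma_vQ_{uv}]=1$.

The product of the factors $1+b_0\sigma_i\sigma_j$ over a forest has mean one. So, for a fixed path $\Gamma$ and a uniform path $\Gamma'$ with the same ends,

$$\mathbb EQ_{uv}^2\le\sum_{E\subset\Gamma}(n/\tau)^{|E|}\,\mathbb P(E\subset\Gamma').$$

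Put $n_0=|V|-\ell$ and $\tau_0=\tau n_0/n\ge1+c$. Suppose $E\ne\Gamma$ has $i$ maximal runs that contain neither end of $\Gamma$. Then $\mathbb P(E\subset\Gamma')\le(2\ell)^in_0^{-|E|-i}$, and there are at most $\ell^{2i}$ choices for these runs. Summing also over the lengths of the two end runs gives

$$\mathbb EQ_{uv}^2\le(1-\tau_0^{-1})^{-2}\sum_{i\ge0}(2\ell^3/n_0)^i+n\tau_0^{-\ell}\le C .$$

For the average of $\sigma_u\sigma_vQ_{uv}$ over $u\ne v$, the ends are free, so every run is counted in $i$. The same calculation then gives second moment $1+o(1)$. Hence

$$\sigma'Q\sigma=(1+o_P(1))|V|^2,\qquad\|Q\|_F=O_P(n).\tag{E.2}$$

For polynomial time, use color-coding (Alon et al., 1995). Give the nodes random marks from $\{0,\dots,\ell\}$. Sum over paths with distinct marks by dynamic programming, and divide by the probability of distinct marks, which is at least $e^{-\ell-1}$. The result is unbiased for $Q$. All terms in the second moments above are nonnegative, so averaging $\lceil ne^{2\ell+2}\rceil$ repetitions changes those moments by $O(1/n)$. Thus (E.2) still holds.

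Call a random unit vector $y$ *aligned* if $\sqrt n/|\langle y,\sigma\rangle|=O_P(1)$. Suppose $\sigma'Q\sigma\ge|V|^2/2$ and $\|Q\|_F\le Cn$. By the Cauchy–Schwarz inequality, at least $cn$ rows of $Q$ then have normalized versions $y$ with $|\langle y,\sigma\rangle|\ge c\sqrt n$, where $c$ depends only on $C$. So a list of $\lceil\log n\rceil$ random normalized rows contains an aligned vector.

### E.3 Making the estimate blind

Compute this list on each of the $2^k$ data sets obtained by swapping bundles, using the same marks and row indices each time. The union of the lists is invariant under swaps. It contains an aligned vector, because one of the data sets is the observed one.

Split $R$ into halves $R_1$ and $R_2$. Suppose a unit vector $y$ on a set $U$ is, given $\sigma$, independent of the pairs between $U$ and a disjoint set $U'$. Given $y$ and $\sigma$, the vector

$$\sqrt n\,Y_{U'U}\,y/\tau\tag{E.3}$$

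has independent coordinates, with means $\sigma_w\langle y,\sigma\rangle/\sqrt n$ and variances at most $2$. If $y$ is aligned and $|U'|\asymp n$, the normalization of (E.3) is therefore aligned.

Use (E.3) to transfer every candidate from $V$ to $R_1$, and normalize. For each resulting vector $y$, the statistic $y'Y_{R_1R_1}y/\tau$ has conditional mean $(\langle y,\sigma\rangle^2-1)/n$ and conditional variance $O(1/n)$. There are $O(\log n)$ candidates, so the maximizer of this statistic is aligned. We break ties lexicographically.

Transfer the maximizer to $R_2$, normalize, and transfer the result to $V$. Each step uses a new set of pairs. We obtain

$$f_u=m\sigma_u+\zeta_u\quad(u\in V),\qquad |m|\le1,\quad 1/m=O_P(1).$$

Given everything except the pairs between $V$ and $R_2$, the $\zeta_u$ are independent and centered, with variance at most $2$. The scores $F_{uv}=f_uf_v$ are blind, because they use pairs inside $V$ only through the invariant list.

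### E.4 Power

Write $\beta_{uv}=\beta_0+\beta_1\sigma_u\sigma_v$, so that $\varepsilon=4|\beta_1|$. Fix $j$, and let $Z_u=\sum_vs_{uv}\sigma_v$, where the sum is over the edges $uv$ of bundle $j$. Then

$$S_j=\frac{m^2B_j}{\beta_1}+m\sum_u\zeta_uZ_u+\sum_{C\in\mathcal B_j}\sum_{uv\in C}s_{uv}\zeta_u\zeta_v.\tag{E.4}$$

The last term is $O_P(\sqrt{n\lambda})$.

To bound the middle term, condition on $\sigma$. With probability tending to $1$, every group has at least $N/3$ nodes of each label, and we assume this.

Fix a cell, with law $\mathbb P$ and contribution $B$ to $B_j$. Let $\mathbb P_0$ keep the probability that each pair is colored, but replace $\beta$ by $\beta_0$. Let $\Psi$ swap bundle $j$ in this cell. By Lemma 1.1, $\Psi$ preserves $\mathbb P_0$, and $B=\Lambda-\Lambda\circ\Psi$ with $\Lambda=\log(d\mathbb P/d\mathbb P_0)$.

The entropy inequality $\mathbb EX\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^X$, applied to $X=-\Lambda\circ\Psi$, gives

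$$0\le\mathbb EB\le2\,\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^{-\Lambda}\le C\varepsilon^2N .$$

The lower bound follows from $\mathbb Ee^{-B}=1$. The upper bound uses that each pair contributes $O(\varepsilon^2/N)$ to either $\chi^2$-divergence.

Let $Z_u^*$ be the contribution of this cell to $Z_u$. Summing over one group of the cell, we have

$$\sum_uZ_u^*=0,\qquad \Big|\mathbb E\sum_u\sigma_uZ_u^*\Big|\le\frac{2\,\mathbb EB}{|\beta_1|}\le C\varepsilon N .$$

The first identity holds because each cycle has one red and one blue edge at each of its nodes. Within a group, $\mathbb EZ_u^*$ depends only on $\sigma_u$. The two relations therefore give $|\mathbb EZ_u^*|\le C\varepsilon$.

Each node lies in at most $q$ independent cells, and $|Z_u^*|\le2$. Hence $\mathbb E\sum_uZ_u^2\le C(n\lambda+n\lambda^2\varepsilon^2)$.

The last two terms of (E.4) are thus $O_P(\sqrt{n\lambda}+\sqrt n\,\lambda\varepsilon)=o_P(n\lambda\varepsilon)$. By Proposition 2.1, the first term has the sign of $\beta_1$ and magnitude at least $cm^2n\lambda\varepsilon/k$. So all the $S_j$ have the same sign with probability tending to $1$, and ICS rejects. ∎

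## F Proof of Theorem 2.5

In this section $\beta=\log(\Omega/\widetilde\Omega)$, taken entrywise. Since $\delta_*\le M\lambda$, the condition $\delta_*^2/\lambda\to\infty$ forces $\lambda\to\infty$. Interlacing 4-cycles will then suffice.

**Scores.** Use each pair for training with probability $1/2$, independently. We apply Theorem 1.1 of Le, Levina and Vershynin (2017) in the following form. Suppose independent edge probabilities are at most $\bar d/n$, with $\bar d\ge1$, and delete all edges at nodes of degree above $2\bar d$. Then the remaining adjacency matrix is within $O_P(\sqrt{\bar d})$ of the original mean in operator norm.

Apply this to each training network. Take the best rank-$K$ approximation, double it, and clip its entries to $[\lambda/(Mn),M\lambda/n]$. Both estimates have squared Frobenius error $O_P(\lambda)$. Let $F$ be the entrywise logarithm of their ratio. Then

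$$\|F-\beta\|_F^2=O_P(n^2/\lambda).\tag{F.1}$$

**The test.** Color the other pairs by the coin method of Remark 1. Mark each fully colored 4-cycle independently with probability $\lambda^{-3}$. Discard marked cycles that share an edge with another marked cycle, and keep the interlacing ones among the rest. Reject if

$$\sum_CF(C)>\Big(2\log(1/\alpha)\sum_CF(C)^2\Big)^{1/2},$$

where the sums run over the kept cycles.

Condition on the training data, the set of colored pairs, and the edge sets of the kept cycles. Under $H_0'$, the two alternating colorings of each kept cycle are equally likely, independently across cycles. Hoeffding's inequality gives the bound $\alpha$.

**Power.** Let $\beta^\circ$ be $\beta$ with its row and column means removed, and put $\varepsilon=\|\beta^\circ\|_F/n$. The additive matrix $\beta-\beta^\circ$ is bounded, so it defines a $D$ with $\|\widetilde\Omega-D\Omega D\|_F\le C\lambda\varepsilon$. Hence $\lambda\varepsilon^2\ge c\,\delta_*^2/\lambda\to\infty$.

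For each 4-cycle $\Gamma$ of the complete graph, fix one of its two alternating colorings. Let $t_\Gamma$ and $f_\Gamma$ be the corresponding alternating sums of $\beta$ and $F$.

The squared tetrads of $\beta$ over all ordered quadruples sum to $4n^4\varepsilon^2$. Quadruples with a repeated index contribute $O(n^3)=o(n^4\varepsilon^2)$. Restricting the sum to cycles that avoid the training pairs multiplies its mean by $1/16$, and leaves variance $O(n^6\varepsilon^2)$. Together with (F.1), this shows that, over those cycles and with probability tending to $1$,

$$\sum_\Gamma t_\Gamma^2\asymp n^4\varepsilon^2,\qquad\sum_\Gamma(f_\Gamma-t_\Gamma)^2=o(n^4\varepsilon^2).$$

Condition on such training data.

Given that one cycle is marked, the expected number of other marked cycles sharing an edge with it is $O(1/n)$. The expected number of marked cycles is $O(\lambda)$. So, with probability tending to $1$, none is discarded, and we may analyze the sums over all marked interlacing cycles.

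The cycle $\Gamma$ is interlacing with probability $w_\Gamma\asymp(\lambda/n)^4$, and the log-odds between its two colorings is $t_\Gamma$. Since $t_\Gamma$ is bounded, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_CF(C)=\lambda^{-3}\sum_\Gamma w_\Gamma f_\Gamma\tanh(t_\Gamma/2)\ge c\lambda\varepsilon^2,\qquad \mathbb E\sum_CF(C)^2=O(\lambda\varepsilon^2).$$

Only cycles that share an edge are correlated. The overlap bound above and the inequality $2|f_\Gamma f_{\Gamma'}|\le f_\Gamma^2+f_{\Gamma'}^2$ show that the first sum has variance $O(\lambda\varepsilon^2)$. Since $\lambda\varepsilon^2\to\infty$, the power tends to $1$.

**Lower bound.** In (2.2), take $d=\tilde d=\lambda$, $b=0$ and $\tilde b=(2\lambda)^{-1/2}$. Both matrices lie in $\mathcal M_n$. Every $D\Omega D$ has rank one, so $\delta_*$ is at least the second eigenvalue of $\widetilde\Omega$.

With $\bar\sigma=n^{-1}\sum_i\sigma_i$, that eigenvalue is at least $\lambda\tilde b(1-\bar\sigma^2)/(1+\tilde b)$. With probability tending to $1$ this exceeds $\lambda\tilde b/2$, and then $\delta_*^2/\lambda\ge1/8$.

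Here $\tau_n=1/2$. By (E.1), which needs only $\lambda=o(n)$, any test whose type I error tends to zero has average power tending to zero. ∎
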